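\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathcal R}
\newcommand{\Hn}[1]{\|#1\|_{\mathrm H}}

\begin{document}

\title{\bf Banded $U$-Statistics for Change-Point Localization in Dependent
Text Networks: Minimax Rates without Identification or Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study changes in the weighted-concordance operator (WCO), a $U$-statistic
functional linking two views of a text network. Chen, Cai, Zhou and Ma (2026)
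locate one change of size $\kappa$ among $n$ observations to within
$\sqrt{n\log n}/\kappa$, assuming stationary regimes and a population scan
that peaks at the change. We remove both assumptions and determine the optimal
rate. The marginal laws may drift between changes, with cumulative size $V(r)$
at lag $r$. If $\lambda(\kappa)$ is the lag at which the absolute-regularity
coefficient falls to $\kappa$, then for bounded views the minimax localization
error has order
\[
\kappa^{-2}+\kappa^{-1}V\{\lambda(\kappa)\},
\]
capped at $n$. An interior change is detectable exactly when $n$ exceeds this
quantity, up to constants. The rate is attained by a dyadic search on banded
$U$-statistics that need not know $V$. In the earlier model the search has
error $O_p(\kappa^{-2})$, requires no identification condition, and is
unaffected by text errors of order $o_p(\kappa)$. We also give a multiplier
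test that has asymptotically exact size under drift and detects an interior
change whenever $\sqrt n\kappa\to\infty$. Finally, we recover an unbounded
number of changes under a spacing condition that is necessary, up to a
constant, for polynomial mixing.
\end{abstract}

\noindent{\it Keywords:} Absolute regularity; Minimax rate; Nonstationarity;
Structural breaks; U-statistics.

\section{Introduction}\label{sec:intro}

A change-point procedure must decide whether some feature of a time series has
moved and must date the move. When the feature is the mean, the cumulative sums
of \citet{Page1954} have led to a nearly complete theory. A jump of size
$\kappa$ at distance $\Delta$ from its neighbors can be found when
$\kappa^2\Delta$ exceeds a multiple of $\log(n/\Delta)$, and it can then be
dated with error of order $\kappa^{-2}$ \citep{Verzelen2023}. Related
guarantees allow dependent errors \citep{ChoKirch2022}.

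The features of interest in a text corpus are often nonlinear. Building on the
network representation of \citet{Severn2022}, \citet{Chen2026} attach to each
period one vector describing direct word co-occurrence and another describing
shared context. Their weighted-concordance operator (WCO) measures the
association between the two and is estimated by a $U$-statistic. They prove a
null limit, bootstrap validity, and detection and localization theorems for a
single change.

That theory has four restrictions. The population scan is assumed to peak at
the change, which can fail when the means of the views also move. The
localization error is at best $\sqrt{n\log n}/\kappa$, and the rate
$\kappa^{-2}$ is explicitly left unproved. Multiple changes are left open.
Lastly, each regime is stationary, although topics and word frequencies in a
corpus keep moving even when the association between the views does not.

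Two lines of work bear on these restrictions. The first concerns piecewise
stationary data. Scans of one-sample $U$-statistics under dependence are
studied by \citet{BK2016} and \citet{Dehling2017}. \citet{Dehling2026} show
that their maximizers are consistent when a mixed-segment term is small enough
and can be inconsistent otherwise. Optimal localization is known for other
targets. \citet{LiuLiu2026} treat antisymmetric two-sample kernels and
independent observations. \citet{Luo2026} treat piecewise constant moments
under exponential mixing. Their result covers covariances, but it counts every
shift of the mean as a change. Both papers also derive limit laws for the
estimated locations, which we do not pursue.

The second line allows nuisance parameters to vary. It includes tests for the
constancy of a correlation \citep{Dette2019}, a variance \citep{Schmidt2021},
and more general parameters of a nonstationary series \citep{Mies2023}. For
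independent errors, \citet{Wang2008} determine how a rough mean limits the
estimation of a variance function. We are not aware of a minimax theory for
changes in a $U$-statistic parameter when drift and serial dependence are both
present.

The two effects interact. A kernel evaluated at two nearby times is biased by
dependence, and a kernel evaluated at two distant times is biased by drift. We
use only pairs whose lag lies in a chosen band, and we prove that no procedure
can improve on the resulting compromise.

Our contributions are as follows. First, we bound the localization error by
$\kappa^{-2}+\kappa^{-1}V\{\lambda(\kappa)\}$ with no identification or
stationarity condition (Theorem~\ref{thm:loc}). Second, we prove matching lower
bounds for localization and detection (Theorem~\ref{thm:lower}). These two
theorems form the main result. Third, we construct a test whose null hypothesis
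concerns the WCO alone, and whose power does not suffer the bandwidth loss of
the earlier detection theorem (Theorem~\ref{thm:test}). Fourth, we give a
finite-sample recovery theorem for multiple changes
(Theorem~\ref{thm:multi}). The upper bounds hold for every symmetric kernel,
including those of Kendall's tau and Gini's mean difference.

Section~\ref{sec:background} reviews the WCO and the tools that we borrow.
Sections~\ref{sec:method} and~\ref{sec:theory} present the procedures and their
properties. Section~\ref{sec:examples} evaluates the rates for two kinds of
drift, Section~\ref{sec:conclude} concludes, and Section~\ref{sec:proofs}
contains the proofs.

\section{Background}\label{sec:background}

\subsection{Two-view coordinates and the WCO}

Let $S_i$ be the degree-normalized co-occurrence matrix of the $i$th text.
\citet{Chen2026} apply fixed affine maps to the off-diagonal entries of $S_i$
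and $S_i^2$ to obtain views $X_i\in\mathbb R^{d_X}$ and
$Y_i\in\mathbb R^{d_Y}$. We write $Z_i=(X_i,Y_i)$ for the error-free, or
oracle, pair, $P_i$ for its law, and $\widehat Z_i$ for the pair computed from
the recorded text. For $\beta,\gamma>0$, the kernel and its functional are
\[
\W(z,z')=\psi_\beta(x-x')\psi_\gamma(y-y')^\top,
\qquad
\Theta(P,Q)=\iint\W\,dP\,dQ,
\]
where $\psi_\beta(x)=|x|^\beta\operatorname{sign}(x)$ acts on each coordinate.
The WCO at time $i$ is $\theta_i=\Theta(P_i,P_i)$. For the default kernel
$\beta=\gamma=1$ it equals $2\operatorname{Cov}(X_i,Y_i)$.

Matrices are measured by $\|A\|=(\sum_e\omega_e|A_e|^q)^{1/q}$, where $q\ge1$,
the sum runs over entries, and the weights add to one. Entries of weight zero
are discarded. We also fix an inner-product norm $\Hn\cdot\ge\|\cdot\|$. The
Frobenius norm always qualifies, and so does $\|\cdot\|$ itself when $q=2$.

Text errors enter only through
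\[
\rho=\max_{i\ne j}\|\W(\widehat Z_i,\widehat Z_j)-\W(Z_i,Z_j)\|.
\]
The entries of $S_i$ and $S_i^2$ lie in $[0,1]$, so text-network views are
bounded. Hence $\rho\le Cr_n^{\min(1,\beta,\gamma)}$, where $r_n$ is the
largest view error, which is bounded in Theorem~1 of \citet{Chen2026}. For the
default kernel, $\rho$ is thus at most a constant times their transfer rate
$\rho_n$.

\subsection{Mixed segments and eccentricity}

Following \citet{Dehling2026}, define the eccentricity
\begin{equation}\label{eq:ecc}
\Gamma_{ij}=\Theta(P_i,P_j)-\frac{\theta_i+\theta_j}2
=-\frac12\iint\W\,d(P_i-P_j)\,d(P_i-P_j).
\end{equation}
For the default kernel, $\Gamma_{ij}=(\E X_i-\E X_j)(\E Y_i-\E Y_j)^\top$.

Suppose that two stationary regimes meet at $n/2$, and let
$\kappa=\|\theta_1-\theta_n\|$. The population scan of \citet{Chen2026} equals
$\kappa/4$ at the fraction $1/2$ and
$\|(\theta_1-\theta_n)/8-\Gamma_{1n}/12\|$ at the fraction $1/4$. If both
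fractions are scanned, their identification condition (Assumption~6 there)
fails as soon as $\|\Gamma_{1n}\|>9\kappa/2$. Removing that condition therefore
requires a different estimator. The same formula shows that their statistic
diverges when $\kappa=0$ and $\Gamma_{1n}\neq0$ is fixed, although the WCO has
not changed; see Corollary~2.11 of \citet{Dehling2026}.

\subsection{Related tools}

Several of our ingredients have precedents. Averaging over a band of lags
extends the difference-based variance estimator of \citet{HallVK2003}, and the
moment bounds use the decoupling argument of \citet{Yoshihara1976}. Successive
narrowing of a search window appears in \citet{Kovacs2020}, and our data-driven
lag is in the spirit of \citet{Lepski1991}. For multiple changes we combine the
metric median of \citet{HsuSabato2016} with the smallest-interval-first
selection of \citet{Baranowski2019} and \citet{Pilliat2023}. Differences of
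adjacent block sums are used for variance estimation by \citet{WuZhao2007}. In
the lower bound of \citet{Wang2008}, a random mean imitates extra variance. Our
construction makes a random drift imitate serial dependence as well, and this
is how the mixing time enters the rate.

\section{Methodology}\label{sec:method}

The change-points $k_1<\dots<k_K$ are the indices $k$ with
$\theta_k\ne\theta_{k+1}$. Set $k_0=0$, $k_{K+1}=n$, and
\[
\kappa_j=\|\theta_{k_j+1}-\theta_{k_j}\|,\qquad
\Delta_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).
\]
The integer intervals $(k_j,k_{j+1}]$ are the regimes. The law $P_i$ may vary
inside a regime. An interval $I$ is \emph{homogeneous} if it lies in one
regime, and $\theta_I$ then denotes the WCO on it. By a \emph{single interior
change} we mean that $K=1$ and $\Delta_1\ge\varepsilon n$ for a fixed trimming
proportion $\varepsilon\in(0,1/2)$. In that case we write $\kappa=\kappa_1$.

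The tuning rules below refer to a moment bound $M$, a mixing envelope $b$ with
a power $\bar b$, and a drift envelope $V$. These are specified in
Section~\ref{sec:assume}. Ties are broken by a fixed rule.

\subsection{Banded $U$-statistics}

For an integer $\ell\ge1$ and an interval $I=(s,s+G]$ with $G\ge4\ell$, put
\[
\Xi_{i,\ell}=\frac1\ell\sum_{r=\ell}^{2\ell-1}\W(\widehat Z_i,\widehat Z_{i+r}),
\qquad
\widehat\Theta_\ell(I)=\frac1{G-2\ell+1}\sum_{i=s+1}^{s+G-2\ell+1}\Xi_{i,\ell}.
\]
Only observations in $I$ enter $\widehat\Theta_\ell(I)$. A superscript $\circ$
marks a statistic computed from the oracle views.

\subsection{A block multiplier test}

Choose a lag $\ell$ and a block length $H>3\ell$, and let
$m=\lfloor n/H\rfloor$. Define
\[
U_t=\sum_{i=(t-1)H+1}^{tH-3\ell}\Xi_{i,\ell},\qquad
\mathbb D_n(t/m)=\frac1{\sqrt n}\Big(\sum_{s\le t}U_s-\frac tm\sum_{s\le m}U_s\Big),
\qquad T_n=\max_{t\le m}\|\mathbb D_n(t/m)\|,
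\]
with $\mathbb D_n$ interpolated linearly. Let $\xi_t$ be independent standard
normal multipliers. The bootstrap statistic $T_n^*$ is obtained by replacing
$U_t$ with $\xi_t(U_t-U_{t-1})$ for even $t$ and with zero for odd $t$. We
reject when $T_n$ exceeds the conditional $(1-\alpha)$ quantile
$c^*_{1-\alpha}$ of $T_n^*$.

\subsection{Localization by dyadic descent}\label{sec:descent}

A \emph{scale} is a power of two $G\ge4$. Its \emph{blocks} are the intervals
$(t,t+G]\subset(0,n]$ with $t\in G\mathbb Z$. Given a lag $\ell(G)\le G/4$,
define
\[
D_G(t)=\big\|\widehat\Theta_{\ell(G)}((t-G,t])-\widehat\Theta_{\ell(G)}((t,t+G])\big\|,
\qquad t\in\mathcal T_G=G\mathbb Z\cap[G,n-G].
\]
The \emph{descent} from a scale $G_0$ and a point $t_{G_0}\in\mathcal T_{G_0}$
computes
\begin{equation}\label{eq:descent}
t_G\in\operatorname*{arg\,max}\{D_G(t):t\in\mathcal T_G,\ |t-t_{2G}|\le2G\},
\qquad G=G_0/2,\,G_0/4,\dots,4,
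\end{equation}
and returns $t_4$. For a single interior change, with $n\ge16/\varepsilon$, let
$G_0$ be the largest scale not exceeding $\varepsilon n/4$ and let $t_{G_0}$
maximize $D_{G_0}$ over $\mathcal T_{G_0}$. The estimator $\widehat k$ is the
output of the descent.

We consider two lag rules. The \emph{deterministic rule} takes $\ell(G)$ to be
the largest minimizer of $\bar b(\ell)+V(\ell)/G$ over $1\le\ell\le G/4$. When
$V=0$ this gives $\ell(G)=G/4$, which involves no unknown quantity. The
\emph{adaptive rule} does not use $V$. It takes
$\ell(G)=\min(\widehat\ell,G/4)$, where $\widehat\ell$ is the smallest
$\ell\in\{1,2,4,\dots,G_0/4\}$ such that
\begin{equation}\label{eq:lepski}
\widehat\kappa(\ell):=\big\|\widehat\Theta_\ell((0,G_0])-\widehat\Theta_\ell((n-G_0,n])\big\|
\ge200M\bar b(\ell).
\end{equation}
If there is no such $\ell$, we set $\widehat\ell=G_0/4$.

\subsection{Multiple changes}\label{sec:multimethod}

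Fix $\alpha\in(0,1)$. For each scale $G\le n/2$, let
\[
\nu_G=\lceil\log\{n/(\alpha G)\}\rceil+4,\qquad L_G=\lfloor G/(32\nu_G)\rfloor .
\]
Let $G_{\min}$ be the smallest such scale with $L_{G_{\min}}\ge4$ and
\begin{equation}\label{eq:gmin}
\sum_{G_{\min}\le G\le n/2}\frac nG\big\{2\nu_G^2b(L_G)^2+b(G/32)\big\}\le\frac\alpha{240},
\end{equation}
where the sum runs over scales. Set $G_{\min}=n$ if there is none.

For $G_{\min}\le G\le n/2$, let $B_G$ be the minimum of
$\bar b(\ell)+V(\ell)/G$ over $1\le\ell\le L_G/4$. From each block $I$ of scale
$G$, cut $32\nu_G$ consecutive pieces of length $L_G$ and retain the
odd-numbered ones. Compute $\widehat\Theta_\ell$ on each retained piece with
the minimizing $\ell$. Among these $16\nu_G$ values, let $\widetilde\Theta(I)$
be one that is the center of a smallest ball containing more than half of them.
Define $\widetilde D_G$ as $D_G$, with $\widetilde\Theta$ in place of
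$\widehat\Theta$.

Given a known bound $\rho\le\bar\rho$, we flag the open interval $(t-G,t+G)$ if
\[
\widetilde D_G(t)>2\eta_G,\qquad
\eta_G=3(2^{13}v+2M+64)(L_G^{-1/2}+B_G)+3\bar\rho,
\]
where $v$ is the constant in Lemma~\ref{lem:moments} below. We examine the
flagged intervals in order of increasing length, and keep each one that is
disjoint from those already kept. Their number is $\widehat K$. For each kept
interval, the descent from $(G,t)$ with the deterministic rule gives a location
estimate.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Oracle process and assumptions}\label{sec:assume}

\begin{assume}[Moments and temporal dependence]\label{as:dep}
There are $p\in(2,\infty]$ and $M<\infty$ such that $\Hn\W$ has $L^p$ norm at
most $M$ under the law of $(Z_i,Z_j)$ for all $i\ne j$, and under
$P_i\otimes P_j$ for all $i,j$. For all $s,r\ge1$, the joint law of
$(Z_i)_{i\le s}$ and $(Z_i)_{i\ge s+r}$ is within total variation distance
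$b(r)$ of the product of their laws. Here $b:\mathbb N\to[0,1]$ is
nonincreasing, $\Lambda=\sum_{r\ge1}b(r)^{1-2/p}<\infty$, and
$\bar b=b^{1-1/p}$ satisfies $\bar b(hr)\le A_0\bar b(r)/h$ for some $A_0\ge1$
and all integers $h,r\ge1$.
\end{assume}

Total variation distance is the supremum over events. The last condition
concerns only the envelope. It holds for $b(r)=\mathbf 1\{r\le r_0\}$, for
geometric envelopes, and for the polynomial envelope $b(r)=\min(1,Ar^{-a})$
with $a>p/(p-2)$. For text networks one may take $p=\infty$, so that $\bar b=b$
and every $a>1$ is allowed.

\begin{assume}[Drift within regimes]\label{as:drift}
The function $V:\mathbb N\to[0,\infty)$ is nondecreasing and $V(r)/r$ is
nonincreasing. For every regime $J$ and every $r\ge1$,
\[
\sum_{i:\ i,\,i+r\in J}\|\Gamma_{i,i+r}\|\le V(r).
\]
\end{assume}

The envelope $V$ may depend on $n$, so Assumption~\ref{as:drift} measures the
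drift without excluding any sequence of marginal laws. Stationary regimes
correspond to $V=0$. Eccentricities across a change are unrestricted.

Define the mixing time and the rate
\begin{equation}\label{eq:rate}
\lambda(x)=\min\{r\ge1:\bar b(r)\le x\},\qquad
\R(\kappa)=\frac1{\kappa^2}+\frac{V\{\lambda(\kappa)\}}{\kappa}.
\end{equation}
Unless stated otherwise, constants $c,C>0$ depend only on $p$, $M$, $b$ and,
for a single interior change, $\varepsilon$. In Theorems~\ref{thm:loc}
and~\ref{thm:multi} they do not depend on $n$, $V$, $K$, $\alpha$ or the
dimensions.

\begin{lemma}[Error of a banded statistic]\label{lem:moments}
Let Assumptions~\ref{as:dep} and~\ref{as:drift} hold, and put
$v^2=(3+72\Lambda)M^2$. For every $\ell$ and every interval $J$ of admissible
indices,
\begin{equation}\label{eq:var}
\E\Big\|\sum_{i\in J}(\Xi^\circ_{i,\ell}-\E\Xi^\circ_{i,\ell})\Big\|_{\mathrm H}^2\le v^2|J|.
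\end{equation}
If $I$ is homogeneous and has length $G\ge4\ell$, then
\begin{equation}\label{eq:error}
\|\widehat\Theta_\ell(I)-\theta_I\|\le\rho+2M\bar b(\ell)+d_\ell(I)+N_\ell(I).
\end{equation}
Here $N_\ell(I)\ge0$ is a function of $(Z_i)_{i\in I}$ with
$\E N_\ell(I)^2\le2v^2/G$. The numbers $d_\ell(I)\ge0$ are deterministic, and
their sum over any disjoint intervals of length $G$ in one regime is at most
$4V(\ell)/G$.
\end{lemma}

The four terms in \eqref{eq:error} are the text error, the dependence bias, the
drift bias and the sampling error. The bound on the last is uniform in $\ell$,
so the lag can be chosen to balance the two biases alone.

\subsection{Null limit, calibration and detection}

Let $\varsigma=(p-2)/(2p-2)$, with $\varsigma=1/2$ when $p=\infty$. We require
\begin{equation}\label{eq:tuning}
\ell+nb(\ell)=o(H),\qquad H=o(n^\varsigma),\qquad V(\ell)=o(\sqrt n).
\end{equation}

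\begin{theorem}[Size and power under drift]\label{thm:test}
Let Assumptions~\ref{as:dep} and~\ref{as:drift} hold, with the kernel and the
norms fixed. Sequences satisfying \eqref{eq:tuning}, with $\ell\to\infty$,
exist whenever $V\{\lambda(n^{-1/2})\}=o(\sqrt n)$. Under \eqref{eq:tuning} the
following hold for each $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $K=0$, $\sqrt n\rho\to_p0$ and
$\liminf_n n^{-1}\sum_t\E\Hn{U_t^\circ-\E U_t^\circ}^2>0$, then
$\PP(T_n>c^*_{1-\alpha})\to\alpha$.
\item[(b)] Suppose that $(Z_i)$ is a fixed stationary process with marginal law
$P$, that $\sqrt n\rho\to_p0$, and that $\ell\to\infty$. Put
$\W_1(z)=\int\W(z,\cdot)\,dP-\theta_1$. Then $\operatorname{vec}\mathbb D_n$
converges weakly on $[0,1]$ to a Brownian bridge with covariance
\[
\Sigma=4\sum_{r\in\mathbb Z}\operatorname{Cov}\{\operatorname{vec}\W_1(Z_0),\operatorname{vec}\W_1(Z_r)\},
\]
and the variance condition in (a) reduces to $\Sigma\ne0$.
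\item[(c)] Under a single interior change with $\sqrt n\kappa\to\infty$ and
$\rho=o_p(\kappa)$, we have $\PP(T_n>c^*_{1-\alpha})\to1$.
\end{enumerate}
\end{theorem}

Part (b) gives the same limit as Theorem~2 of \citet{Chen2026}, so banding
costs no asymptotic variance. Part (a) extends size control from a stationary
law to a constant WCO. Their detection theorem requires the identification
condition and $\sqrt{n/\ell_n}\,\kappa\to\infty$ for a diverging multiplier
bandwidth $\ell_n$. Part (c) requires neither.

\subsection{Localization of a single change}

\begin{theorem}[Localization without identification]\label{thm:loc}
Let Assumptions~\ref{as:dep} and~\ref{as:drift} hold with a single interior
change. For either lag rule of Section~\ref{sec:descent} and every
$x\ge C\R(\kappa)$,
\[
\PP\big(|\widehat k-k_1|>x,\ \rho\le\kappa/24\big)\le\frac{C}{\kappa^2x}.
\]
In particular, $|\widehat k-k_1|=O_p\{\R(\kappa)\}$ whenever
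$\rho=o_p(\kappa)$.
\end{theorem}

At each scale, at most one block mixes the two regimes. Whatever value the
statistic takes on that block, it cannot be close to the values on both
neighboring blocks. This observation replaces the identification condition.

\begin{corr}[The piecewise stationary model]\label{cor:source}
Consider the model of \citet{Chen2026} under their Assumptions~1 and~4. Thus
the regimes are stationary, the kernel has uniformly bounded moments of order
$4+\delta$, and the absolute-regularity coefficients satisfy
$\sup_n\sum_rr^2\beta_n(r)^{\delta/(4+\delta)}<\infty$. Under a single interior
change with $\rho=o_p(\kappa)$, the descent with $\ell(G)=G/4$ satisfies
\[
|\widehat k-k_1|=O_p(\kappa^{-2}).
\]
Moreover, Theorem~\ref{thm:test} applies with $\ell=\lceil n^{1/4}\rceil$ and
$H=\lceil n^{1/3}\rceil$.
\end{corr}

For comparison, Theorem~5 of \citet{Chen2026} gives the index error
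$O_p\{(\sqrt{n\log n}+n\rho_n)/\kappa\}$ in its most favorable case, which
assumes a linear identification margin and geometric mixing. For a fixed
signal, Corollary~\ref{cor:source} replaces this by $O_p(1)$.

\subsection{Recovery of multiple changes}

Call $k_j$ \emph{strong} if $\kappa_j\ge36\bar\rho$ and
\begin{equation}\label{eq:spacing}
\Delta_j\ge C_1\Big[\frac1{\kappa_j^2}\log\frac{n}{\alpha\Delta_j}
+\frac{V\{\lambda(\kappa_j)\}}{\kappa_j}+G_{\min}\Big].
\end{equation}

\begin{theorem}[Multiple changes]\label{thm:multi}
Let Assumptions~\ref{as:dep} and~\ref{as:drift} hold, let $\rho\le\bar\rho$,
and let $C_1$ be a sufficiently large constant. There is an event $\mathcal E$
with $\PP(\mathcal E)\ge1-\alpha$ such that the following hold.
\begin{enumerate}
\item[(a)] On $\mathcal E$, every kept interval contains a change, and every
strong change lies in a kept interval that contains no other change. In
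particular $\widehat K\le K$, with equality if all changes are strong.
\item[(b)] If $k_j$ is strong and $\widehat k_j$ is the estimate from its
interval, then for every $x\ge C\R(\kappa_j)$,
\[
\PP\big(\mathcal E\cap\{|\widehat k_j-k_j|>x\}\big)\le C/(\kappa_j^2x).
\]
\end{enumerate}
If $b(r)\le Ar^{-a}$, then $G_{\min}\le C(n/\alpha)^{1/(1+a)}$. If $b$ decays
geometrically, then $G_{\min}\le C\log^2(n/\alpha)$. For fixed $\alpha$ one
always has $G_{\min}=o(n)$.
\end{theorem}

The number of changes is unrestricted, and weak changes may be present without
affecting the guarantee for strong ones. The theorem also yields a test for
drift too large for Theorem~\ref{thm:test}. When $\bar\rho=0$, rejecting if
$\widehat K\ge1$ has level $\alpha$. For large $n$, it has power at least
$1-\alpha$ against every single interior change with $n\ge C_\alpha\R(\kappa)$.

\subsection{Minimax lower bounds}

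Let $\mathcal P$ be the class of laws of $(Z_1,\dots,Z_n)$ that satisfy
Assumptions~\ref{as:dep} and~\ref{as:drift} with $p=\infty$ and given $M,b,V$.
The oracle views are observed. Let $\mathcal P_0$ be the subclass with $K=0$.
Let $\mathcal P_1(\kappa)$ be the subclass with $K=1$, $\kappa_1=\kappa$ and
$\Delta_1\ge n/4$. Let $\mathcal P_+(\kappa,\Delta)$ be the subclass with
$K\ge1$ in which $\kappa_j=\kappa$ and $\Delta_j\ge\Delta$ for all $j$. We call
two classes \emph{indistinguishable} if, for every test between them, the two
worst-case error probabilities add to at least $1/2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\beta,\gamma>0$. There is $c>0$, depending only on $M,b,\beta,\gamma$ and
the norms, such that the following hold for all $V$, all $n\ge1/c$ and all
$0<\kappa\le c$.
\begin{enumerate}
\item[(a)] Every estimator $\check k$ satisfies
\[
\sup_{\PP\in\mathcal P_1(\kappa)}\PP\big[|\check k-k_1|\ge c\min\{n,\R(\kappa)\}\big]\ge1/4 .
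\]
\item[(b)] If $n\le c\R(\kappa)$, then $\mathcal P_0$ and
$\mathcal P_1(\kappa)$ are indistinguishable.
\item[(c)] For an integer $1\le\Delta\le n/4$, the classes $\mathcal P_0$ and
$\mathcal P_+(\kappa,\Delta)$ are indistinguishable if
\[
\Delta\le c\Big[\frac1{\kappa^2}\log\frac n\Delta+\frac{V\{\lambda(\kappa)\}}\kappa\Big]
\qquad\text{or}\qquad 8\Delta\le nb(2\Delta).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorems~\ref{thm:loc} and~\ref{thm:multi} for every
admissible pair $(b,V)$. Thus $\R(\kappa)$ gives both the minimax localization
error and the sample size needed for detection. For the polynomial envelope,
the last condition in (c) holds when $\Delta\le c'n^{1/(1+a)}$. In that case
all three terms of \eqref{eq:spacing} are necessary, up to a constant, for
fixed $\alpha<1/4$.

\section{Examples}\label{sec:examples}

We take $p=\infty$ and $\kappa$ small. Suppose first that the marginal law
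switches at most $J$ times inside each regime, as when a journal changes topic.
At most $Jr$ pairs at lag $r$ span a switch, so we may take $V(r)=2MJr$.
Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{Minimax rates for $V(r)\asymp Jr$. The last column gives the largest
order of $J$ for which the detection boundary remains $n^{-1/2}$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Mixing envelope & $\R(\kappa)$ & Critical $J$\\
\midrule
Finite range & $\kappa^{-2}+J\kappa^{-1}$ & $\sqrt n$\\
Geometric & $\kappa^{-2}+J\kappa^{-1}\log(1/\kappa)$ & $\sqrt n/\log n$\\
Polynomial, $a>1$ & $\kappa^{-2}+J\kappa^{-1-1/a}$ & $n^{(a-1)/(2a)}$\\
\bottomrule
\end{tabular}
\end{table}

Suppose next that, inside each regime, $P_i$ is $s$-H\"older in $i/n$ for total
variation distance, with $0<s\le1/2$. For the default kernel it is enough that
the means are $s$-H\"older. Since \eqref{eq:ecc} is quadratic in $P_i-P_j$, we
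may take $V(r)=Cn(r/n)^{2s}$. Over the class with this envelope and polynomial
mixing, the detection boundary is
\[
\kappa\asymp\max\{n^{-1/2},\,n^{-2sa/(a+2s)}\}.
\]
It is parametric exactly when $1/a+1/(2s)\le2$. As $a\to\infty$ this becomes
$s\ge1/4$, the threshold familiar from variance estimation with independent
errors \citep{Wang2008}.

\section{Conclusion}\label{sec:conclude}

A change in the WCO can be dated at the optimal rate without an identification
condition and without stationary regimes. Relative to a change in mean, the
only additional cost is the drift accumulated over one mixing time, divided by
the size of the change.

Our estimator uses a bound on the dependence unless the drift is known to
vanish. Some information of this kind is unavoidable. The proof of
Theorem~\ref{thm:lower} confuses a dependent sequence without drift with
independent sequences that do drift. Its bound therefore already holds on the
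union of these two subclasses, even when each alone admits the rate
$\kappa^{-2}$.

The results have some limits. The lower bounds concern bounded paired views
rather than a particular model for generating tokens. We do not claim that the
drift term is sharp for $p<\infty$, or that $G_{\min}$ is sharp under geometric
mixing. The thresholds of Section~\ref{sec:multimethod} use $M$, $b$ and $V$
and have conservative constants. We report no numerical study.

\section{Detailed Proof}\label{sec:proofs}

The assumptions give, for $x>0$ and integers $h,r\ge1$,
\begin{equation}\label{eq:scaling}
\lambda(x/h)\le\lceil A_0h\rceil\lambda(x),\qquad
\lambda(x)\le\lceil A_0/x\rceil,\qquad V(hr)\le hV(r).
\end{equation}
Every jump is at most $2M$. Hence, for each fixed $c'>0$, there is $C$ with
\begin{equation}\label{eq:scaling2}
\lambda(c'\kappa)\le C\kappa^{-2},\qquad
V\{2\lambda(c'\kappa)\}\le CV\{\lambda(\kappa)\}.
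\end{equation}

We use two decoupling facts. First, if consecutive groups of observations are
separated by gaps $g_1,g_2,\dots$, then their joint law is within
$\sum_ib(g_i)$ of the product of their laws. This follows by detaching one
group at a time. Second, if $f$ has $L^s$ norm at most $A$ under two laws at
total variation distance at most $\eta$, then
\begin{equation}\label{eq:couple}
\text{the two expectations of $f$ differ by at most }2A\eta^{1-1/s}.
\end{equation}
This follows from a maximal coupling and H\"older's inequality.

\subsection{Proof of Lemma~\ref{lem:moments}}

Fix $r$ and put $\zeta_i=\W(Z_i,Z_{i+r})-\Theta(P_i,P_{i+r})$. By
\eqref{eq:couple},
\begin{equation}\label{eq:bias}
\Hn{\E\zeta_i}\le2M\bar b(r).
\end{equation}
Write $\tilde b=b^{1-2/p}$ and
$C_{ij}=\E\langle\zeta_i,\zeta_j\rangle-\langle\E\zeta_i,\E\zeta_j\rangle$, and
let $j=i+u$. The function $\langle\zeta_i,\zeta_j\rangle$ has $L^{p/2}$ norm at
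most $4M^2$ under each law used below.

If $u\in\{0,r\}$, then $|C_{ij}|\le M^2$. If $u>r$, the two pairs are separated
by the gap $u-r$, so $|C_{ij}|\le8M^2\tilde b(u-r)$. If $0<u<r$, the indices
$i<j<i+r<j+r$ have gaps $u,r-u,u$, and $\langle\zeta_i,\zeta_j\rangle$ has mean
zero when the four observations are independent. By \eqref{eq:couple} and
\eqref{eq:bias},
\[
|C_{ij}|\le8M^2\{2\tilde b(u)+\tilde b(r-u)\}+4M^2\tilde b(u).
\]
Summing gives $\sum_j|C_{ij}|\le v^2$. This proves \eqref{eq:var} for a single
lag $r$, and convexity extends it to the average over $\ell\le r<2\ell$.

Inside a regime, $\Theta(P_i,P_{i+r})=\theta_I+\Gamma_{i,i+r}$. Let $d_\ell(I)$
be the average of $\|\Gamma_{i,i+r}\|$ over the pairs used in
$\widehat\Theta_\ell(I)$, and let
$N_\ell(I)=\Hn{\widehat\Theta^\circ_\ell(I)-\E\widehat\Theta^\circ_\ell(I)}$.
Then \eqref{eq:error} follows from \eqref{eq:bias}. Since $G-2\ell+1\ge G/2$,
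\eqref{eq:var} gives $\E N_\ell(I)^2\le2v^2/G$. Disjoint intervals use disjoint
pairs, so their $d_\ell(I)$ add to at most $(2/G)V(2\ell)\le4V(\ell)/G$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

\emph{Existence of $\ell$ and $H$.} Note that $(1-\varsigma)(1-1/p)=1/2$. Since
$\tilde b$ is monotone and summable, $\tilde b(r)=o(1/r)$. It follows that
$b(\lceil c'n^\varsigma\rceil)=o(n^{\varsigma-1})$ for each $c'>0$, and hence
that $\lambda(n^{-1/2})=o(n^\varsigma)$. Take $\ell=h_n\lambda(n^{-1/2})$, with
integers $h_n\to\infty$ so slowly that $\ell=o(n^\varsigma)$ and
$V(\ell)=o(\sqrt n)$. Then $\bar b(\ell)\le A_0n^{-1/2}/h_n$, so
$nb(\ell)=o(n^\varsigma)$. Let $H$ be the geometric mean of $\ell+nb(\ell)$ and
$n^\varsigma$, rounded up.

\emph{Decomposition.} Assume \eqref{eq:tuning} and $K\le1$. Then
$b(\ell)=o(n^{\varsigma-1})$, so $\bar b(\ell)=o(n^{-1/2})$. Let $\mu_t$ be the
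sum of $\theta_i$ over the indices in $U_t$, and write
\[
U_t=\mu_t+\bar U_t+R_t+R_t',\qquad
\bar U_t=U_t^\circ-\E U_t^\circ,\quad R_t=\E U_t^\circ-\mu_t,\quad\|R_t'\|\le H\rho .
\]
At most $2\ell$ of the $\Xi_{i,\ell}$ involve a pair spanning the change.
Hence \eqref{eq:bias} gives
\[
\sum_t\|R_t\|\le2Mn\bar b(\ell)+2V(2\ell)+4M\ell=o(\sqrt n).
\]
The $\bar U_t$ depend on groups of observations separated by gaps larger than
$\ell$. They therefore coincide with independent variables having the same
marginal laws, outside an event of probability $mb(\ell)\to0$. We may treat
them as independent. By \eqref{eq:var}, $\E\Hn{\bar U_t}^2\le v^2H$. If
$p<\infty$, then
\[
n^{-p/2}\sum_t\E\Hn{\bar U_t}^p\le(2M)^pn^{1-p/2}H^{p-1}\to0 .
\]
If $p=\infty$, then $\Hn{\bar U_t}\le2MH=o(\sqrt n)$. In both cases the array
$n^{-1/2}\bar U_t$ satisfies the Lindeberg condition.

\emph{Part (a).} Identify matrices with vectors and put
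$\Sigma_n(u)=n^{-1}\sum_{t\le um}\operatorname{Cov}(\bar U_t)$. Its increments
are $O(1/m)$. Thus every subsequence has a further subsequence along which
$\Sigma_n$ converges uniformly to a Lipschitz function $\Sigma_\infty$, and it
suffices to argue along this one. By the Lindeberg invariance principle, the
partial sums of $n^{-1/2}\bar U_t$ converge to a continuous centered Gaussian
process $\mathbb G$ with independent increments and covariance function
$\Sigma_\infty$. The $\mu_t$ are all equal, so
\[
T_n\Rightarrow T=\sup_u\|\mathbb G(u)-u\mathbb G(1)\|.
\]
The bridge has covariance $\Sigma_\infty(1)/4\ne0$ at $u=1/2$. The norm of a
nonzero centered Gaussian element of a separable Banach space has a continuous
distribution function \citep{Tsirelson1975}, so $T$ has one.

Given the data, the bootstrap partial sums are Gaussian with independent
increments and covariance function
\[
\widehat\Sigma_n(u)=n^{-1}\sum_{t\le um,\ t\text{ even}}(U_t-U_{t-1})(U_t-U_{t-1})^\top .
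\]
The $\mu_t$ cancel, and $\sum_t\|R_t+R_t'\|^2=o_p(n)$. For even $t$, the
differences $\bar U_t-\bar U_{t-1}$ are independent and centered, and they
satisfy the Lindeberg condition. The weak law for their squares and the
Cauchy--Schwarz inequality give $\widehat\Sigma_n(u)\to_p\Sigma_\infty(u)$. By
monotonicity the convergence is uniform. Hence the conditional law of $T_n^*$
converges in probability to the law of $T$. Since that law is continuous, (a)
follows.

\emph{Part (b).} By the preceding argument it suffices to show that
$\operatorname{Cov}(U_1^\circ)/H\to\Sigma$. Use the Hoeffding decomposition
$\W(z,z')=\theta_1+\W_1(z)+\W_1(z')+\W_2(z,z')$. The autocovariances of
$\W_1(Z_i)$ are $O\{\tilde b(r)\}$ by \eqref{eq:couple}. The linear part of
$U_1^\circ$ therefore equals $2\sum_{i\le H}\W_1(Z_i)$ up to boundary terms of
$L^2$ norm $O(\sqrt\ell)$, and its covariance is $H\Sigma+o(H)$.

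For the remaining part, take $r,s\in[\ell,2\ell)$ and put
$D=\max(|i-j|,|r-s|)$. We claim that the scalar covariance of
$\W_2(Z_i,Z_{i+r})$ and $\W_2(Z_j,Z_{j+s})$, defined like $C_{ij}$, is at most
$C\tilde b(\lceil D/4\rceil)$ in absolute value, where $\tilde b(0)=1$. If
$D>4\ell$, the two pairs are separated by at least $D/2$, and
\eqref{eq:couple} applies. If $1\le D\le4\ell$, then $|i-j|$ or $|i+r-j-s|$ is
at least $D/2$. So the smallest or the largest of the four indices is at
distance at least $\min(D/2,\ell)\ge D/4$ from the other three. Detaching that
observation makes the mean of the inner product zero, because $\W_2$ is
degenerate. The product of the two means is $O\{\bar b(\ell)^2\}$, and the
claim follows.

For given $(i,r)$, at most $C\min(D+1,\ell)$ pairs $(j,s)$ produce a given
value of $D$. The variance of the degenerate part is thus at most
\[
CH\sum_{D\ge0}\min\{(D+1)/\ell,1\}\,\tilde b(\lceil D/4\rceil),
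\]
which is $o(H)$ by dominated convergence.

\emph{Part (c).} At $t=\lfloor k_1/H\rfloor$, the $\mu_s$ contribute to
$\mathbb D_n(t/m)$ a matrix of norm at least
\[
n^{-1/2}(t/m)(m-t-1)(H-3\ell)\kappa\ge c\sqrt n\kappa .
\]
By Kolmogorov's inequality, the other terms contribute at most
$O_p(1)+2\sqrt n\rho$. At most two of the differences $\mu_t-\mu_{t-1}$ are
nonzero, and each has norm at most $H\kappa$. Doob's inequality, applied
conditionally on the data, gives
\[
\E^*(T_n^{*2})\le\frac Cn\sum_t\Hn{U_t-U_{t-1}}^2
=O_p(1)+O(H^2\kappa^2/n)+O(H\rho^2)=o_p(n\kappa^2).
\]
So $c^*_{1-\alpha}=o_p(\sqrt n\kappa)$, which proves (c). \qed

\subsection{Proofs of Theorem~\ref{thm:loc} and Corollary~\ref{cor:source}}

The \emph{error} of a statistic on a homogeneous block $I$ is its distance from
$\theta_I$. The next lemma holds for both $D_G$ and $\widetilde D_G$.

\begin{lemma}[One unreliable block]\label{lem:block}
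(i) If $t\in\mathcal T_G$, the interval $(t-G,t+G)$ contains no change, and the
two blocks adjacent to $t$ have error at most $e$, then $D_G(t)\le2e$.

(ii) Suppose that $2G\le\Delta_j$, $u\in G\mathbb Z$ and $u\le k_j\le u+G$.
Then $u,u+G\in\mathcal T_G$, and the blocks $(u-G,u]$ and $(u+G,u+2G]$ are
homogeneous. If both have error at most $e$, then
$\max\{D_G(u),D_G(u+G)\}\ge\kappa_j/2-e$.
\end{lemma}

\begin{proof}
In (i), the two blocks lie in the same regime. In (ii), they lie in the two
regimes that meet at $k_j$, so their statistics are at distance at least
$\kappa_j-2e$. By the triangle inequality this distance is at most
$D_G(u)+D_G(u+G)$, whatever the statistic on the middle block.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Suppose that a descent starts from $(G_0,t_{G_0})$ with $G_0\le\Delta_j/4$ and
$|t_{G_0}-k_j|<G_0$. Let $G_*$ be a scale. Suppose that, at every scale
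$G\in[G_*,G_0)$, all homogeneous blocks inside $(k_j-5G,k_j+5G]$ have error
less than $\kappa_j/6$. Then $|t_4-k_j|\le3G_*$.
\end{lemma}

\begin{proof}
Let $G\in[G_*,G_0)$ and suppose that $|t_{2G}-k_j|<2G$. All blocks used in
\eqref{eq:descent} lie inside $(k_j-5G,k_j+5G]$, which contains no other
change. The candidates include two points $u$ and $u+G$ with $u\le k_j\le u+G$.
By Lemma~\ref{lem:block}, the maximum exceeds $\kappa_j/3$, while every
candidate with $|t-k_j|\ge G$ has $D_G(t)<\kappa_j/3$. Hence $|t_G-k_j|<G$. By
induction, $|t_{G'}-k_j|<G'$ for $G'=\min(G_*,G_0)$. The remaining steps move
the point by at most $\sum_{G<G'}2G\le2G'$, whatever the data.
\end{proof}

\emph{Deterministic rule.} Let $G\ge C\R(\kappa)$. For a small constant $c'$
and large $C$, \eqref{eq:scaling2} shows that $\ell'=\lambda(c'\kappa)$
satisfies $\ell'\le G/4$ and $\bar b(\ell')+V(\ell')/G\le2c'\kappa$. The
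minimizer $\ell(G)$ does at least as well. So on a homogeneous block, the two
biases in \eqref{eq:error} add to at most $\kappa/12$. By Chebyshev's
inequality,
\begin{equation}\label{eq:cheb}
\PP\big(\text{the block has error at least }\kappa/6,\ \rho\le\kappa/24\big)
\le\PP\{N_{\ell(G)}(I)\ge\kappa/24\}\le\frac C{\kappa^2G}.
\end{equation}

We may assume that $x<n$. Let $G_*$ be the largest power of two not exceeding
$\varepsilon x/4$. Then $G_*\le G_0$ and $3G_*\le x$. Since
$G_*\ge\varepsilon x/8$ and $x\ge C\R(\kappa)$ with $C$ large, $G_*$ is a scale
and \eqref{eq:cheb} applies to all $G\ge G_*$. Apply it to the homogeneous
blocks of scale $G_0$, of which there are at most $8/\varepsilon$, and to the
at most ten blocks named in Lemma~\ref{lem:descent} at each scale in
$[G_*,G_0)$. The probabilities add to at most
$C/(\kappa^2G_*)\le C/(\kappa^2x)$. If all these errors are below $\kappa/6$,
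then Lemma~\ref{lem:block} gives $|t_{G_0}-k_1|<G_0$, and
Lemma~\ref{lem:descent} gives $|\widehat k-k_1|\le x$.

\emph{Adaptive rule.} Keep $G_*$ as above and work on $\{\rho\le\kappa/24\}$.
Let $\ell_+$ be the smallest power of two with
$\bar b(\ell_+)\le\kappa/(400M)$. By \eqref{eq:scaling2}, for large $C$ we have
$\ell_+\le G_*/4$ and $4V(\ell_+)/G_*\le\kappa/24$. The two intervals in
\eqref{eq:lepski} are homogeneous and lie in different regimes. For
$\ell\le\ell_+$, \eqref{eq:error} therefore gives
\[
|\widehat\kappa(\ell)-\kappa|\le\kappa/6+4M\bar b(\ell)+N_\ell,
\qquad \E N_\ell^2\le C/n,
\]
where $N_\ell$ is the sum of the two sampling errors. If
$N_{\ell_+}\le\kappa/4$, then
$\widehat\kappa(\ell_+)\ge\kappa/2\ge200M\bar b(\ell_+)$. So the rule stops at
some $\widehat\ell\le\ell_+$.

Call a power of two $\ell$ \emph{short} if $\bar b(\ell)>\kappa/(48M)$. For a
short lag, $\widehat\kappa(\ell)\le60M\bar b(\ell)+N_\ell$. Stopping there
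requires $N_\ell\ge140M\bar b(\ell)$, which has probability at most
$C/\{n\bar b(\ell)^2\}$. If $\ell_-$ is the largest short lag, then
$\bar b(2^{-i}\ell_-)\ge2^i\bar b(\ell_-)/A_0$. These probabilities therefore
add to at most $C/(n\kappa^2)$.

Thus, outside an event of probability $C/(n\kappa^2)\le C/(\kappa^2x)$, the lag
$\widehat\ell$ belongs to the deterministic set $\mathcal L$ of powers of two
in $[\lambda\{\kappa/(48M)\},\ell_+]$. By \eqref{eq:scaling},
$|\mathcal L|\le C$. For $\ell\in\mathcal L$ and $G\ge G_*$, we have
$\ell\le G/4$ and each bias in \eqref{eq:error} is at most $\kappa/24$. So
\eqref{eq:cheb} holds for each $\ell\in\mathcal L$. The previous argument, with
a further union bound over $\mathcal L$, completes the proof of
Theorem~\ref{thm:loc}. \qed

\emph{Proof of Corollary~\ref{cor:source}.} The coefficients $\beta_n(r)$ are
nonincreasing and at most one, so the summability condition gives
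$r^3\beta_n(r)\le A$ uniformly in $n$. The oracle views are measurable
functions of the driving process and inherit this bound.
Assumption~\ref{as:dep} thus holds with $p=4+\delta$ and
$b(r)=\min(1,Ar^{-3})$, and Assumption~\ref{as:drift} holds with $V=0$. Hence
$\R(\kappa)=\kappa^{-2}$. Finally, $\varsigma>1/3$ and $nb(\ell)=O(n^{1/4})$,
which verifies \eqref{eq:tuning}. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Let $\mathcal E$ be the event that $\widetilde\Theta$ has error at most
$\eta_G$ on every homogeneous block of every scale $G\in[G_{\min},n/2]$.

\emph{Probability of $\mathcal E$.} Fix such a block and drop the subscript
$G$. Note that $\nu L\ge G/64$. By Lemma~\ref{lem:moments}, the drift biases
$d_\ell$ of the retained pieces add to at most $4V(\ell)/L$. So fewer than
$4\nu$ of them exceed $V(\ell)/(\nu L)\le64V(\ell)/G$. Call a piece
\emph{noisy} if its sampling error $N_\ell$ exceeds $2^{13}vL^{-1/2}$. Each
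piece is noisy with probability at most $2^{-24}$.

Suppose that fewer than $4\nu$ pieces are noisy. Then more than half of the
$16\nu$ values are within $\eta/3$ of $\theta_I$. A ball of radius $2\eta/3$
around one of these accurate values contains all of them. The ball defining
$\widetilde\Theta(I)$ therefore has radius at most $2\eta/3$, and it contains
an accurate value. Hence $\widetilde\Theta(I)$ has error at most $\eta$.

Divide the retained pieces into $16$ consecutive groups of $\nu$ pieces. Call a
group \emph{heavy} if at least $\nu/8$ of its pieces are noisy. Retained pieces
are separated by gaps larger than $L$. By decoupling and a union bound over
subsets, a group is heavy with probability at most
\[
\varrho=2^\nu2^{-3\nu}+\nu b(L)\le e^{-\nu}+\nu b(L).
\]
If at most two groups are heavy, then fewer than $2\nu+14\nu/8<4\nu$ pieces are
noisy. Otherwise two nonadjacent groups are heavy, and these are separated by
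at least $2\nu L\ge G/32$. There are at most $120$ pairs of groups, so the
block fails with probability at most
\[
120\{\varrho^2+b(G/32)\}\le240e^{-2\nu}+120\{2\nu^2b(L)^2+b(G/32)\}.
\]
Sum over the at most $n/G$ blocks of each scale. The first term contributes at
most $240e^{-8}\alpha^2\sum_GG/n\le\alpha/2$. The second contributes at most
$\alpha/2$ by \eqref{eq:gmin}. Thus $\PP(\mathcal E)\ge1-\alpha$.

\emph{Part (a).} On $\mathcal E$, every flagged interval contains a change by
Lemma~\ref{lem:block}(i). Kept intervals are disjoint, so $\widehat K\le K$.

Let $k_j$ be strong, and let $G$ be the largest power of two not exceeding
$\Delta_j/4$. Then $G_{\min}\le G\le n/2$ and
$\nu_G\le C\log\{n/(\alpha\Delta_j)\}$. By \eqref{eq:spacing},
\[
L_G\ge cC_1\kappa_j^{-2},\qquad G\ge cC_1V\{\lambda(\kappa_j)\}/\kappa_j .
\]
Choose $c'$ small and then $C_1$ large. By \eqref{eq:scaling2}, we obtain
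$\lambda(c'\kappa_j)\le L_G/4$, $B_G\le2c'\kappa_j$ and
$L_G^{-1/2}\le c'\kappa_j$. Together with $\bar\rho\le\kappa_j/36$, this gives
$\eta_G<\kappa_j/6$.

By Lemma~\ref{lem:block}(ii), an interval of scale $G$ inside
$(k_j-2G,k_j+2G)$ is flagged. It is kept, or it meets a kept interval of scale
at most $G$. In both cases some kept interval of scale at most $G$ lies inside
$(k_j-4G,k_j+4G)$. It contains a change, and $k_j$ is the only change in that
range.

\emph{Part (b).} On $\mathcal E$, the descent for $k_j$ starts from a random
scale $G_0\le\Delta_j/4$ with $|t_{G_0}-k_j|<G_0$. Let $G_*$ be the largest
power of two not exceeding $x/3$. We have $\rho\le\kappa_j/24$. Apply
\eqref{eq:cheb} with $\kappa=\kappa_j$ to the homogeneous blocks inside
$(k_j-5G,k_j+5G]$, at all scales $G\in[G_*,\Delta_j/8]$. This family of blocks
is deterministic, and the probabilities add to at most $C/(\kappa_j^2x)$.
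Lemma~\ref{lem:descent} then proves (b).

\emph{Bounds on $G_{\min}$.} Let $b(r)\le Ar^{-a}$ and
$G\ge C_2(n/\alpha)^{1/(1+a)}$. Then $\nu_G\le a\log G+5$. For large $C_2$ it
follows that $L_G\ge4$ and
\[
\nu_G^2b(L_G)^2\le C\nu_G^{2+2a}G^{-2a}\le CG^{-a}.
\]
The part of the sum in \eqref{eq:gmin} from scale $G$ onward is then at most
$CnG^{-1-a}\le\alpha/240$. If no scale in this range is at most $n/2$, the
bound follows from $G_{\min}\le n$.

If $b$ decays geometrically and $G\ge C_2\log^2(n/\alpha)$, then
$L_G\ge cC_2\log(n/\alpha)$. So $b(L_G)$ and $b(G/32)$ are below any prescribed
power of $\alpha/n$ when $C_2$ is large, and \eqref{eq:gmin} holds. Finally,
for fixed $\alpha$ and $c'>0$, there are boundedly many scales $G\ge c'n$. On
these scales $\nu_G$ is bounded and $L_G\to\infty$, so $G_{\min}=o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Marginal laws.} Choose $z_*=(x_*,y_*)$ such that
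$\mathbf E=\psi_\beta(x_*)\psi_\gamma(y_*)^\top$ satisfies $\|\mathbf E\|>0$
and $4^{\beta+\gamma}\Hn{\mathbf E}\le M$. We take $Z_i=w_iz_*$ with
$w_i\in\{0,1,3,4\}$. Then $\W(Z_i,Z_j)=|w_i-w_j|^{\beta+\gamma}\mathbf E$, and
the moment bound holds. We identify the law of $Z_i$ with that of $w_i$.

Let $F$ be the Bernoulli$(1/4)$ law, so that $\Theta(F,F)=\frac38\mathbf E$.
The Bernoulli$(1/4+h)$ law $F'$ has
$\Theta(F',F')=(\frac38+h-2h^2)\mathbf E$. For small $\kappa$, choose
$h\asymp\kappa$ so that these two WCOs are at distance $\kappa$. Then
$\chi^2(F',F)\le C\kappa^2$.

Let $F^+$ be $F$ shifted by $3$. It has the same WCO as $F$, while
$\Theta(F,F^+)=(\frac38+g)\mathbf E$ for a constant $g>0$. The mixture
$F_\pi=(1-\pi)F+\pi F^+$ has WCO $\{\frac38+2\pi(1-\pi)g\}\mathbf E$. Choose
$\pi\le1/4$ with $2\pi(1-\pi)g\|\mathbf E\|=\kappa$. Then $\pi\asymp\kappa$ and
$\pi g\|\mathbf E\|\le\kappa$.

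\emph{Labeled sequences.} Split an interval into cells of length at most $L$,
and give the cells independent Bernoulli$(\pi')$ labels. Given the labels, draw
the observations independently, from one law in cells labeled $0$ and from
another in cells labeled $1$. A past and a future separated by a gap $r$ meet
at most one common cell, and they meet none if $r\ge L$. Let $A_0',A_1'$ and
$B_0',B_1'$ be the conditional laws of the past and future parts of a common
cell. Their joint law minus the product of their laws equals
$\pi'(1-\pi')(A_1'-A_0')\otimes(B_1'-B_0')$. The absolute-regularity
coefficient at gap $r$ is therefore at most
\begin{equation}\label{eq:label}
2\pi'\,\mathbf 1\{r<L\}.
\end{equation}

\emph{Drift that imitates dependence.} Let $L=\lambda(2\pi)$ and
$\mathcal D=V\{\lambda(\kappa)\}/\kappa$. By \eqref{eq:scaling}, there is
$c_1>0$ with $c_1\mathcal D\le V(L)/(16\kappa)$. Take an interval
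$I=(k,k+G]\subset(0,n]$ with $k\ge1$ and any integer length
$1\le G\le c_1\mathcal D$. Split it into $\lceil G/L\rceil$ cells of length at
most $L$. Define a law $\mathbb Q$ with three independent parts. Before $I$,
the observations are i.i.d.\ with law $F$. On $I$, they form a labeled sequence
with $\pi'=\pi$ and laws $F$ and $F^+$. After $I$, they are i.i.d.\ with law
$F_\pi$.

The marginal law under $\mathbb Q$ is $F$ up to time $k$ and $F_\pi$
afterwards. So $\mathbb Q$ has no drift, and its only change is at $k$, with
size $\kappa$. Since $b(r)>2\pi$ for $r<L$, \eqref{eq:label} shows that
$\mathbb Q\in\mathcal P$.

Now condition on the labels. The observations become independent, with laws $F$
or $F^+$ up to time $k+G$ and law $F_\pi$ afterwards. The only change is now at
$k+G$, again with size $\kappa$, and there is no change if $k+G=n$. If $N$
labels equal $1$, then at most $2N\min(r,L)$ pairs at lag $r$ in the first
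regime have different marginal laws. Each such pair has eccentricity
$g\mathbf E$. Since $V(r)\ge V(L)\min(r,L)/L$, the conditional law lies in
$\mathcal P$ provided that
\begin{equation}\label{eq:good}
2g\|\mathbf E\|NL\le V(L).
\end{equation}
If $G\ge L$, then $\E N\le2\pi G/L$. By Markov's inequality, \eqref{eq:good}
then fails with probability at most $4\kappa G/V(L)\le1/4$. If $G<L$, then
$N=0$ with probability $1-\pi\ge3/4$. In both cases \eqref{eq:good} has
probability at least $3/4$.

\emph{Part (a).} Let $k=\lfloor n/2\rfloor$ and
$G=\lfloor c_2\min\{n,\R(\kappa)\}\rfloor$, with a small
$c_2\le\min(1/4,c_1/2)$. For small $c$ we have $G\ge1$. Either
$G\le2c_2\kappa^{-2}$ or $G\le c_1\mathcal D$.

In the first case, compare the independent sequences that switch from $F$ to
$F'$ at $k$ and at $k+G$. Their $\chi^2$ divergence is at most
$(1+C\kappa^2)^G-1\le1$, so their total variation distance is at most $1/2$.
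Under one of them, $|\check k-k_1|\ge G/2$ with probability at least $1/4$.

In the second case, let $\mathcal A=\{|\check k-k|<G/2\}$. If
$\mathbb Q(\mathcal A)\le1/2$, then $\mathbb Q$ itself proves the claim.
Otherwise $\mathcal A$ and \eqref{eq:good} hold together with probability at
least $1/4$. Some labeling that satisfies \eqref{eq:good} then gives
$\mathcal A$ conditional probability at least $1/4$. Its conditional law lies
in $\mathcal P_1(\kappa)$ and has $k_1=k+G$, and $|\check k-k_1|>G/2$ on
$\mathcal A$.

\emph{Part (b).} Take $G=\lceil n/2\rceil$ and $k=n-G$. For small $c$, one of
the same two cases holds. In the first, the i.i.d.\ sequence with law $F$ and
the sequence that switches to $F'$ at $k$ are at total variation distance at
most $1/2$. In the second, $\mathbb Q\in\mathcal P_1(\kappa)$, and its
conditional laws lie in $\mathcal P_0$ with probability at least $3/4$. Every
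test $\phi$ then satisfies
$\E_{\mathbb Q}\phi\le\sup_{\mathcal P_0}\E\phi+1/4$.

\emph{Part (c).} Under the first condition, either $\Delta\le2c\mathcal D$ or
$\Delta\le2c\kappa^{-2}\log y$, where $y=n/\Delta\ge4$. The former case is
settled as in (b), with $I=(n-\Delta,n]$. In the latter, start from the i.i.d.\
sequence with law $F$ and replace $F$ by $F'$ on $(i\Delta,(i+1)\Delta]$, where
$i$ is uniform on $\{1,\dots,\lfloor y\rfloor-2\}$. There are at least $y/4$
such intervals, and they are disjoint. For small $c$, the $\chi^2$ divergence
of this mixture from the i.i.d.\ law is thus at most
\[
\frac4y\{(1+C\kappa^2)^\Delta-1\}\le\frac4y(y^{2Cc}-1)\le8Cc\le1,
\]
and the total variation distance is at most $1/2$.

Under the second condition, split $(0,n]$ into $\lfloor y\rfloor$ cells with
lengths in $[\Delta,2\Delta]$. Take the labeled sequence with laws $F$ and $F'$
and with $\pi'=b(2\Delta)/2$. Its marginal laws are all equal, so by
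\eqref{eq:label} it belongs to $\mathcal P_0$. Given the labels, it belongs to
$\mathcal P_+(\kappa,\Delta)$ unless all labels agree. They agree with
probability at most $2\exp(-\lfloor y\rfloor\pi')\le2e^{-2}$. The two
worst-case error probabilities of any test therefore add to at least
$1-2e^{-2}>1/2$. \qed

\end{document}
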